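# On the necessity of restricted isometry in quadratic low-rank matrix optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for the local minimization of a quadratic function over matrices of rank at most $k$ usually assume a restricted isometry property (RIP). Sharp thresholds are known for the worst operator, but for a given operator the RIP has only been a sufficient condition. We prove a converse. For every operator that is positive on matrices of rank at most $2k$, three quantities are equivalent, with constants independent of size and rank: the RIP constant after the best change of bases in the column and row spaces, the amount by which critical points deviate from the Eckart–Young theorem, and the square root of the worst local convergence factor of alternating least squares. The last two are equal. We also determine all operators for which the Eckart–Young landscape survives exactly. A solution of rank $k$ is always the only critical point of its rank if and only if the operator is a Kronecker product. Kronecker products are also the only operators without spurious local minima for all right-hand sides, apart from two explicit families in rank one and corank one.

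## 1 Introduction

Let $\mathcal A$ be a symmetric linear operator on $\mathbb R^{m\times n}$, where $m\le n$. We write $\langle X,Y\rangle_{\mathcal A}=\langle X,\mathcal A[Y]\rangle_F$ and $\|X\|_{\mathcal A}^2=\langle X,X\rangle_{\mathcal A}$. The matrix equation $\mathcal A[X]=B$ is the optimality condition for

$$f_{\mathcal A,B}(X)=\tfrac12\|X\|_{\mathcal A}^2-\langle B,X\rangle_F .$$

Examples are the Lyapunov equation, weighted approximation, and matrix sensing, where $\mathcal A=\mathsf F^T\mathsf F$ for a measurement map $\mathsf F$.

### 1.1 Rank constraints and changes of bases

For $1\le k<m$, low-rank solutions can be computed by minimizing $f_{\mathcal A,B}$ on the manifold $\mathcal M_k$ of matrices of rank $k$, or on its closure $\mathcal M_{\le k}$. We call $\mathcal A$ *$j$-positive* if $\|X\|_{\mathcal A}^2>0$ for all nonzero $X\in\mathcal M_{\le j}$. Throughout, $\mathcal A$ is assumed to be $2k$-positive. It may be singular or indefinite. In matrix sensing the assumption only says that $\mathsf F$ is injective on $\mathcal M_{\le k}$.

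The restricted condition number $\kappa(\mathcal A,j)$ is the ratio of the largest to the smallest value of $\|X\|_{\mathcal A}^2/\|X\|_F^2$ on $\mathcal M_{\le j}\setminus\{0\}$. The RIP constant of the best multiple of $\mathcal A$ is $\delta_j=(\kappa-1)/(\kappa+1)$.

A change of bases $X\mapsto S_1XS_2$ preserves the optimization problem, but not $\kappa$. In particular, the *Kronecker operators* $X\mapsto PXQ$, with $P,Q$ symmetric positive definite, behave exactly like the identity. A converse to the RIP theory can therefore only concern

$$\kappa_j^*=\inf\{\kappa(\mathcal A',j):\ \|X\|^2_{\mathcal A'}=\|S_1XS_2\|^2_{\mathcal A},\ S_1,S_2\text{ invertible}\},\qquad \delta_j^*=\frac{\kappa_j^*-1}{\kappa_j^*+1}.$$

### 1.2 Contributions and existing results

Our starting point is the work of Uschmajew and Vandereycken [19]. They observed that for $\mathcal A=\mathsf{Id}$ a solution $X^*\in\mathcal M_k$ is the only critical point on $\mathcal M_k$, and asked to what extent this persists for other operators. They excluded other local minima when $\delta_{2k}\le0.2807$ and left badly conditioned operators open. We answer their question for each individual operator.

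By the Eckart–Young theorem, every critical point for $\mathcal A=\mathsf{Id}$, of any rank, has its columns in the column space of $X^*$. This implies the observation above. To measure its failure, let $\eta_k$ be the smallest number such that

$$\min_{D\in\mathbb R^{n\times n}}\|X-X^*D\|_{\mathcal A}\le\eta_k\|X-X^*\|_{\mathcal A}\tag{1.1}$$

for all $X^*\in\mathcal M_{\le k}$ and all critical points $X\in\mathcal M_{\le k}$ of the problem with $B=\mathcal A[X^*]$. Let $\rho_k$ be the largest local convergence factor of alternating least squares (ALS) over all solutions $X^*\in\mathcal M_k$. Neither quantity refers to the Frobenius norm. Our main result, Theorem 3.4, states that for $2k\le m$

$$\rho_k=\eta_k^2,\qquad \frac{1+\eta_k}{1-\eta_k}\ \le\ \kappa_{2k}^*\ \le\ \Big(\frac{1+\eta_k}{1-\eta_k}\Big)^8 .\tag{1.2}$$

In particular $\eta_k\le\delta^*_{2k}\le8\eta_k$. No smallness is assumed. Thus a family of operators, of arbitrary sizes and ranks, admits a uniform local rate for ALS if and only if it satisfies a uniform RIP after a change of bases. The bases are explicit.

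We then classify the operators for which no deviation occurs. Theorem 4.1 shows that the observation of [19] holds only for Kronecker operators. Theorem 4.4 lists, for every $k$, all operators for which local minima are global for every $B$.

Sufficient conditions have been studied extensively. The RIP yields convergence of ALS [9] and absence of spurious local minima [2]. The constant of [19] was raised to $1/3$ in [7], and the sharp value $1/2$ is now known, together with overparametrized and noisy versions [20, 13]. McRae [12] needs the upper isometry bound only on the tangent space at the solution. Sharpness in this literature, as in [21], means that *some* operator at the threshold fails. It gives no information about a prescribed operator.

That Kronecker weights reduce to the singular value decomposition (SVD) is classical [11]. Examples of other weights with additional critical points or local minima appear in [17, 15, 18], and the number of complex critical points in rank one is studied as a function of the inner product in [10]. An analogue of the observation of [19] for tree tensor networks is proved in [6]. To our knowledge the upper bound in (1.2), the identity $\rho_k=\eta_k^2$, and the two classifications are new.

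The precise form of the converse matters. Absence of spurious local minima for noiseless data alone does not imply any RIP, as Example 3.8 shows.

## 2 Invariants of the operator

For subspaces $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$, let $U\otimes V$ be the space of matrices with columns in $U$ and rows in $V$. We call it a *block*. Restricting $\mathcal A$ to a block means restricting its quadratic form.

### 2.1 Tangent spaces and an angle

Put

$$\mathcal C_U=U\otimes\mathbb R^n,\qquad \mathcal R_V=\mathbb R^m\otimes V,\qquad T_{U,V}=\mathcal C_U+\mathcal R_V .$$

If $X$ has column space $U$ and row space $V$, then $T_{U,V}=\{CX+XD\}$ is the tangent space at $X$ to the matrices of the same rank. We call $X$ *critical* if $\mathcal A[X]-B$ is Frobenius orthogonal to this space. The critical points in $\mathcal M_{\le k}$ are exactly the products $GH^T$ arising from critical points of $f_{\mathcal A,B}(GH^T)$, where $G$ and $H$ have $k$ columns.

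Let $\dim U,\dim V\le k$. Then $T_{U,V}\subseteq\mathcal M_{\le2k}$, so $\mathcal A$ defines an inner product on it. Let $\theta(U,V)\in[0,1)$ be the maximum of $\langle Y,Z\rangle_{\mathcal A}$ over all $Y\in\mathcal C_U$ and $Z\in\mathcal R_V$ that have $\mathcal A$-norm at most one and are $\mathcal A$-orthogonal to $\mathcal C_U\cap\mathcal R_V=U\otimes V$. This is the cosine of the Friedrichs angle [3, Ch. 9]. It is continuous in $(U,V)$ for fixed dimensions, so we may define

$$\theta_k=\max_{\dim U,\,\dim V\le k}\theta(U,V)<1,\qquad K_k=\frac{1+\theta_k}{1-\theta_k}.$$

Let $|\cdot|$ denote the $\mathcal A$-distance to $U\otimes V$. Expanding squares gives, for all $Y\in\mathcal C_U$ and $Z\in\mathcal R_V$,

$$|Y+Z|^2\le K_k|Y-Z|^2,\qquad (1-\theta_k^2)|Y|^2\le|Y+Z|^2 .\tag{2.1}$$

If $\theta=\theta(U,V)>0$, we call a maximizing $(Y,Z)$ a *principal pair*. By maximality it satisfies

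$$Y-\theta Z\perp_{\mathcal A}\mathcal R_V,\qquad Z-\theta Y\perp_{\mathcal A}\mathcal C_U .\tag{2.2}$$

**Lemma 2.1.** *If $2k\le m$, then $\theta_k$ is attained with $\dim U=\dim V=k$.*

*Proof.* Assume $\theta_k>0$, and take a maximizing $(U,V)$ with principal pair $(Y,Z)$. The space of vectors $u$ with $u^T\mathcal A[Z]v=0$ for all $v\in V$ contains $U$ and has dimension at least $m-k\ge k$. Choose in it a $k$-dimensional $U'\supseteq U$. Then $Z\perp_{\mathcal A}U'\otimes V$, and by (2.2) the same holds for $Y$. Hence $\theta(U',V)=\theta_k$. Now enlarge $V$ in the same way. ∎

### 2.2 Rank-one matrices and blocks of size two

Let $w(u,v)=\|uv^T\|_{\mathcal A}^2$. For $v,q\in\mathbb R^n$ define the $m\times m$ matrix $\mathcal A(v,q)$ by

$$u^T\mathcal A(v,q)p=\langle uv^T,pq^T\rangle_{\mathcal A}.$$

Its symmetric part is determined by $w$ through polarization. Its *skew part* $N(v,q)$ is bilinear and antisymmetric in $(v,q)$.

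We call $\mathcal A$ *multiplicative* if $w(u,v)=(u^TPu)(v^TQv)$ with $P,Q$ positive definite. Equivalently, all matrices $\mathcal A(v,v)$ are proportional. In this case $\mathcal A(v,q)=(v^TQq)P+N(v,q)$, and $\mathcal A$ is Kronecker if and only if $N=0$. For example,

$$X\mapsto X+c\,(X^T-\operatorname{tr}(X)I),\qquad c\ne0\text{ small},\tag{2.3}$$

is multiplicative but not Kronecker. Define the cross ratio

$$\chi=\max_{u,v,p,q\ne0}\frac{w(u,v)\,w(p,q)}{w(u,q)\,w(p,v)} .$$

**Lemma 2.2.** *We have $\sqrt\chi\le\kappa_1^*\le\chi^2$. The upper bound is achieved by $S_1=P^{-1/2}$ and $S_2=Q^{-1/2}$, where $u^TPu=\sum_jw(u,e_j)$ and $v^TQv=\sum_iw(e_i,v)$ are the partial traces of $\mathcal A$.*

*Proof.* The first inequality holds because $\chi$ does not depend on the bases. For the second, sum

$$\chi^{-1}w(u,q)w(p,v)\le w(u,v)w(p,q)\le\chi\, w(u,q)w(p,v)$$

over all $p=e_i$ and $q=e_j$. ∎

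Thus $\mathcal A$ is multiplicative if and only if $\chi=1$. Consequently $\mathcal A$ is multiplicative, or Kronecker, as soon as its restrictions to all $2\times2$ blocks are. These restrictions have a normal form.

**Lemma 2.3.** *Let $\mathcal A$ be positive definite on $\mathbb R^{2\times2}$. After a change of bases,*

$$\|X\|_{\mathcal A}^2=a_1x_1^2+a_2x_2^2+b_1y_1^2+b_2y_2^2\quad\text{for}\quad X=\begin{bmatrix}x_1+y_1&x_2+y_2\\ y_2-x_2&x_1-y_1\end{bmatrix},$$

*with $0<a_1\le a_2$ and $0<b_1\le b_2$. Moreover,*

$$\sqrt\chi\le\frac{a_2+b_2}{a_1+b_1}\le\max\Big(\frac{a_2}{b_1},\frac{b_2}{a_1}\Big)=K_1 .\tag{2.4}$$

*Proof.* In the displayed coordinates $\det X=\|x\|^2-\|y\|^2$. Diagonalize $\mathcal A$ by a linear map that preserves this form. Such a map is a change of bases, possibly composed with transposition [4]. Transposition only changes the sign of $x_2$, so the normal form follows. Rank-one matrices have $\|x\|=\|y\|$, which gives the first inequality in (2.4). The second is elementary.

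Let $X=uv^T$, and let $Y\in\mathcal C_u$ and $Z\in\mathcal R_v$ be $\mathcal A$-unit vectors that are $\mathcal A$-orthogonal to $X$. The basis $X,Y+Z,Y-Z$ of the tangent hyperplane diagonalizes both $\mathcal A$ and $\det$, and $\det(Y+Z)=-\det(Y-Z)\neq0$. Relative to $\mathcal A$, the form $\det$ therefore has eigenvalues $\nu_+,0,-\nu_-$ on this hyperplane, and

$$\frac{1+\theta(u,v)}{1-\theta(u,v)}=\max(\nu_+/\nu_-,\ \nu_-/\nu_+).$$

By interlacing, $\nu_+\in[1/a_2,1/a_1]$ and $\nu_-\in[1/b_2,1/b_1]$. All combinations of endpoints occur when $x$ and $y$ are coordinate vectors. ∎

Restriction to a $2\times2$ block does not increase $K_1$, since the line $u\otimes v$ is unchanged. Hence $\chi\le K_1^2$ for operators of any size.

We write points of such a block as $(x_1,x_2,y_1,y_2)$. A rank-one point is critical within the block if and only if it is stationary for $f_{\mathcal A,B}-\frac\mu2\det$ for some multiplier $\mu$. Its Hessian is the restriction of

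$$\operatorname{diag}(a_1-\mu,\ a_2-\mu,\ b_1+\mu,\ b_2+\mu)\tag{2.5}$$

to the tangent hyperplane. If $x_2=y_2=0$, this restriction is positive definite exactly when $-b_2<\mu<a_2$.

### 2.3 Schur complements

If $\mathcal A$ is positive definite on $T_{U,V}$, define $\mathcal A_{U,V}$ on $U^\perp\otimes V^\perp$ by

$$\|Y\|^2_{\mathcal A_{U,V}}=\min_{Z\in Y+T_{U,V}}\|Z\|_{\mathcal A}^2 .$$

The minimizer $\widehat Y$ is linear in $Y$. Such Schur complements can be formed in stages. If $\mathcal A$ is $j$-positive, then $\mathcal A_{U,V}$ is $(j-\dim U-\dim V)$-positive. If $\mathcal A_{U,V}$ is positive definite, then so is $\mathcal A$, and

$$\mathcal A_{U,V}^{-1}\ \text{ is the restriction of }\mathcal A^{-1}\text{ to }U^\perp\otimes V^\perp.\tag{2.6}$$

**Lemma 2.4.** (i) *Let $j\le m-2$. If $\mathcal A_{U,V}$ is Kronecker for all $U,V$ of dimension $j$, then $\mathcal A$ is Kronecker.*

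(ii) *On matrices with two rows or two columns, the inverse of a positive definite multiplicative operator is multiplicative.*

*Proof.* (i) By (2.6), $\mathcal A^{-1}$ is Kronecker on every $2\times2$ block.

(ii) After a change of bases the operator has the block matrix $\begin{bmatrix}I&N\\-N&I\end{bmatrix}$ with $N$ skew. Its inverse has two equal diagonal blocks $(I+N^2)^{-1}$ and the skew off-diagonal blocks $\mp N(I+N^2)^{-1}$. ∎

Schur complements describe $\mathcal M_k$ near its boundary. Let $\dim U=\dim V=k-1$. In orthonormal bases adapted to $U$ and $V$, put $X_0=\operatorname{diag}(I_{k-1},0)$ and

$$\Phi_\varepsilon(Z)=X_0+\varepsilon Z+\varepsilon^2\operatorname{diag}\big(0,\ Z_{21}(I+\varepsilon Z_{11})^{-1}Z_{12}\big).$$

This is a chart for the matrices with invertible leading block, and $\operatorname{rank}\Phi_\varepsilon(Z)=k-1+\operatorname{rank}Z_{22}$. Furthermore,

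$$\|Z\|_{\mathcal A}^2=\|Z_{22}\|^2_{\mathcal A_{U,V}}+\|Z-\widehat{Z_{22}}\|_{\mathcal A}^2,\qquad Z-\widehat{Z_{22}}\in T_{U,V}.\tag{2.7}$$

## 3 Necessity of the restricted isometry property

In this section $B=\mathcal A[X^*]$ with $X^*\in\mathcal M_{\le k}$. We first express $\eta_k$ and $\rho_k$ through $\theta_k$, and then recover the Frobenius norm from this angle.

### 3.1 Critical points

**Proposition 3.1.** *We have $\eta_k=\theta_k$. If $\theta_k>0$, then equality in (1.1) holds for some $X^*\ne0$ and a critical point $X\neq 0$ with*

$$\|X-X^*\|_{\mathcal A}^2=(1-\theta_k^2)\|X^*\|_{\mathcal A}^2.$$

*Proof.* Write $\theta=\theta_k$. Let $X\ne X^*$ be critical. Let $U$ be the column space of $X^*$ and $V$ the row space of $X$. Then $E=X^*-X$ lies in $T_{U,V}$ and is $\mathcal A$-orthogonal to $\mathcal R_V$. Write $E=Y+Z$ with $Z\in\mathcal R_V$, $Y\in\mathcal C_U$ and $Y\perp_{\mathcal A}U\otimes V$. Then

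$$\langle E,Y\rangle_{\mathcal A}=\|E\|_{\mathcal A}^2\ge(1-\theta^2)\|Y\|_{\mathcal A}^2$$

by (2.1). The projection of $E$ onto $\mathcal C_U$ thus has squared norm at least $(1-\theta^2)\|E\|^2_{\mathcal A}$. This proves (1.1) with constant $\theta$.

Conversely, assume $\theta>0$. Take a maximizing $(U,V)$ with principal pair $(Y,Z)$, and set $X^*=Y$ and $X=\theta Z$. By (2.2), $X^*-X$ is $\mathcal A$-orthogonal to all matrices $CX$. The other half of criticality follows from the maximality of $V$.

Fix $D$ and put $V_t=(I+tD)^TV$. Since $Y\perp_{\mathcal A}U\otimes V$, the squared distance from $Y$ to $U\otimes V_t$ is $1-O(t^2)$. Since $X+tXD\in\mathcal R_{V_t}$, inequality (2.1) gives

$$\|X^*-X-tXD\|_{\mathcal A}^2\ge(1-\theta^2)(1-O(t^2)).$$

At $t=0$ the left side equals $1-\theta^2$, so its linear term vanishes. Hence $X$ is critical. By (2.2) its distance to $\mathcal C_U$, which contains all matrices $X^*D$, is $\theta\sqrt{1-\theta^2}=\theta\|X-X^*\|_{\mathcal A}$. ∎

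### 3.2 Local convergence

A sweep of ALS minimizes $f_{\mathcal A,B}(GH^T)$ first over $H$ and then over $G$. It defines a smooth map on a neighborhood of $X^*$ in $\mathcal M_k$. The local convergence factor is the spectral radius of its derivative at $X^*$. The description of this factor by an angle is known; see [14] and [3, Ch. 9].

**Proposition 3.2.** *If $X^*\in\mathcal M_k$ has column space $U$ and row space $V$, the local convergence factor is $\theta(U,V)^2$. For $2k\le m$ we have $\rho_k=\theta_k^2$.*

*Proof.* Let $\mathcal P_X$ be the $\mathcal A$-orthogonal projection onto $\{XD\}$. The first half step maps $X$ to $X'=\mathcal P_XX^*$, so $X'-X^*=(I-\mathcal P_X)(X-X^*)$. The second half step is analogous. The derivative of a sweep is therefore $(I-\mathcal Q)(I-\mathcal P)$ on $T_{U,V}$, where $\mathcal P$ and $\mathcal Q$ project onto $\mathcal C_U$ and $\mathcal R_V$.

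On a plane spanned by principal vectors with cosine $c<1$ this map has eigenvalues $c^2$ and $0$. It vanishes on the orthogonal complement of these planes in $T_{U,V}$. The last assertion follows from Lemma 2.1. ∎

*Remark 3.3.* The same angle limits gradient methods on the factors, in line with the optimality of block Jacobi scaling [5]. Use any metric in which increments of $G$ are orthogonal to increments of $H$. Let $\mathcal J$ be the differential of $GH^T$, mapping onto $(T_{U,V},\mathcal A)$. The Hessian at the solution is $\mathcal J^*\mathcal J$.

For a principal pair, $\mathcal J^*(Y-\theta Z)$ and $\mathcal J^*(Z-\theta Y)$ are orthogonal by (2.2). The sum and the difference of $Y-\theta Z$ and $Z-\theta Y$ thus have images of equal length, while their squared $\mathcal A$-norms differ by the factor $(1+\theta)/(1-\theta)$. The extreme nonzero eigenvalues of the Hessian differ by at least this factor, whichever such metric is used.

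### 3.3 Main result

**Theorem 3.4.** *Let $2k\le m$ and let $\mathcal A$ be $2k$-positive. Then $\eta_k=\theta_k=\sqrt{\rho_k}$ and*

$$K_k\ \le\ \kappa_{2k}^*\ \le\ \frac{K_k^6}{(1-\theta_k^2)^2}\ \le\ K_k^8 .$$

*The upper bound is achieved by the change of bases in Lemma 2.2.*

Part of the proof is an average over signs. This device is familiar from unconditional bases in Hilbert space and from the comparison of restricted orthogonality and restricted isometry for sparse vectors [1]. Here no basis or reference norm is given, and signs can only be changed modulo the unknown elements of $U\otimes V$. We control these elements by working with eigenvectors.

*Proof.* The equalities are Propositions 3.1 and 3.2. Write $\theta=\theta_k$ and $K=K_k$.

*Lower bound.* Assume $\theta>0$ and take a principal pair attaining $\theta$. Then $|Y+Z|^2=K|Y-Z|^2$. In any bases, $Y+Z$ and $Y-Z$ have the same Frobenius distance to $U\otimes V$. Comparing the two norms on $T_{U,V}$ gives $K\le\kappa_{2k}^*$.

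*Rank one.* By Lemma 2.2 and $\chi\le K^2$, we may change bases so that

$$\lambda_1\|X\|_F^2\le\|X\|_{\mathcal A}^2\le\Lambda_1\|X\|_F^2\quad\text{on }\mathcal M_1,\qquad \Lambda_1\le K^4\lambda_1 .$$

*Spectral norm.* We claim that

$$\|X\|_{\mathcal A}^2\ge(1-\theta^2)^2\lambda_1\,\sigma_1(X)^2\quad\text{on }\mathcal M_{\le2k}.\tag{3.1}$$

Let $\operatorname{rank}X\le i+j$ with $1\le i\le k$ and $0\le j\le k$. From an SVD of $X$ take $U=\operatorname{span}(u_1,\dots,u_i)$ and $V=\operatorname{span}(v_{i+1},\dots,v_{i+j})$, and let $Y$ be the sum of the first $i$ terms. By (2.1) some $Y'\in Y+U\otimes V$ satisfies $(1-\theta^2)\|Y'\|_{\mathcal A}^2\le\|X\|_{\mathcal A}^2$. It has rank at most $i$, and $\sigma_1(Y')\ge u_1^TY'v_1=\sigma_1(X)$. Applying this with $(i,j)=(k,k)$ and then with $(1,k-1)$ proves (3.1).

*Averaging.* Every matrix in $\mathcal M_{\le2k}$ lies in a $2k\times2k$ block. Let $\mathcal B$ be the restriction of $\mathcal A$ to such a block, with extreme eigenvalues $0<\lambda\le\Lambda$. Let $\mathcal D$ be either $\mathcal B$ or $\mathcal B^{-1}$, and let $W$ be a leading eigenvector of $\mathcal D$ with $\|W\|_F=1$. Write a full SVD within the block as $W=\sum_{i=1}^{2k}W_i$, where $W_i=\sigma_iu_iv_i^T$.

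Choose signs $s_1,\dots,s_{2k}$ uniformly at random subject to $\sum s_i=0$, and put $W_s=\sum s_iW_i$. Since $\mathbb E\,s_is_j=-1/(2k-1)$ for $i\ne j$,

$$\mathbb E\|W_s\|_{\mathcal D}^2=\frac{2k\sum_i\|W_i\|_{\mathcal D}^2-\|W\|_{\mathcal D}^2}{2k-1}\le\sum_i\|W_i\|_{\mathcal D}^2 .\tag{3.2}$$

The inequality holds because $W$ is a leading eigenvector and $\sum\|W_i\|_F^2=1$.

For given signs let $U=\operatorname{span}(u_i:s_i=1)$ and $V=\operatorname{span}(v_i:s_i=-1)$. The space $U\otimes V$ lies in the block and is Frobenius orthogonal to $W$ and $W_s$. By (2.1),

$$|W|^2\le K|W_s|^2,\qquad |W_s|^2\le K|W|^2 .$$

*Largest eigenvalue.* Take $\mathcal D=\mathcal B$. As an eigenvector, $W$ is also $\mathcal A$-orthogonal to $U\otimes V$. Therefore $\Lambda=|W|^2\le K\|W_s\|_{\mathcal A}^2$, and (3.2) gives $\Lambda\le K\Lambda_1$.

*Smallest eigenvalue.* Take $\mathcal D=\mathcal B^{-1}$, so that $\|W\|_{\mathcal A}^2=\lambda$. There is $C\in U\otimes V$ with $\|W_s+C\|_{\mathcal A}^2\le K\lambda$. Hence

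$$1=\langle W_s,W_s+C\rangle_F^2\le K\lambda\,\|W_s\|_{\mathcal D}^2 .$$

On the other hand, with the maximum taken over the block, (3.1) yields

$$\|u_iv_i^T\|_{\mathcal D}^2=\max_{X\ne0}\frac{(u_i^TXv_i)^2}{\|X\|_{\mathcal A}^2}\le\frac1{(1-\theta^2)^2\lambda_1}.$$

Now (3.2) gives $\lambda\ge(1-\theta^2)^2\lambda_1/K$.

Both bounds are independent of the block. Together with $\Lambda_1\le K^4\lambda_1$ and $(1-\theta^2)K\ge1$ they prove the theorem. ∎

Since $\delta^*_{2k}=\tanh(\frac12\log\kappa^*_{2k})$ and $\theta_k=\tanh(\frac12\log K_k)$, we obtain $\theta_k\le\delta_{2k}^*\le8\theta_k$.

In rank one, even a uniform neighborhood of the solution without other critical points forces the RIP.

**Corollary 3.5.** *Let $\beta$ be the infimum of $\|X-X^*\|_{\mathcal A}/\|X^*\|_{\mathcal A}$ over all $X^*\in\mathcal M_1$ and all critical points $X\ne X^*$ in $\mathcal M_{\le1}$. Then*

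$$(\kappa_2^*)^{-1}\le\beta\le2(\kappa_2^*)^{-1/16}.$$

*Proof.* The point $X=0$ shows $\beta\le1$. Proposition 3.1 gives $\beta^2\le1-\theta_1^2\le4/K_1$, and Theorem 3.4 yields the upper bound.

For the lower bound let $X\neq0$ be critical, let $E=X^*-X\neq0$, and let $M$ be the Frobenius projection of $X^*$ onto the normal space at $X$. Criticality gives $\|E\|_{\mathcal A}^2=\langle E,M\rangle_{\mathcal A}$. All these matrices lie in one $2\times2$ block, so $\|E\|_{\mathcal A}\le\|M\|_{\mathcal A}$. Let $\phi_1,\phi_2$ be the angles between the column spaces and between the row spaces of $X$ and $X^*$. Then

$$\|M\|_F=\|X^*\|_F\sin\phi_1\sin\phi_2\le\|E\|_F^2/\|X^*\|_F .$$

It follows that $\|X^*\|_{\mathcal A}\le\kappa(\mathcal A,2)\|E\|_{\mathcal A}$, in any bases. ∎

### 3.4 Some concrete bounds

Theorem 3.4 turns a local hypothesis into a global conclusion.

**Corollary 3.6.** *Let $2k\le m$. If $\rho_k\le1/500$, then every $X^*\in\mathcal M_k$ is the only local minimum of its problem on $\mathcal M_k$. For $k=1$ the condition $\rho_1<1/9$ suffices, and $1/9$ cannot be increased.*

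*Proof.* In the first case Theorem 3.4 gives $\kappa(\mathcal A,2k)<1.72$ after a change of bases. By [19, Corollary 3.7], the condition $\kappa(\mathcal A,2k)\le1.78$ excludes other local minima.

Let $k=1$, and let $X\ne X^*$ be a local minimum. Restrict to a $2\times2$ block containing both matrices. The multiplier $\mu$ is nonzero, and by symmetry between $x$ and $y$ we may assume $\mu>0$. Then

$$x_i^*=(1-\mu/a_i)x_i,\qquad y_j^*=(1+\mu/b_j)y_j .$$

Since (2.5) is semidefinite on a hyperplane, $\mu\le a_2$. Since $\|x\|=\|y\|$ and $\|x^*\|=\|y^*\|$, we must have $\mu/a_1-1\ge1+\mu/b_2$. Hence

$$2\le\frac{a_2}{b_2}\Big(\frac{b_2}{a_1}-1\Big)\le K_1(K_1-1).$$

So $K_1\ge2$, that is, $\rho_1\ge1/9$.

For sharpness take $(a_1,a_2,b_1,b_2)=(1,K^2,K,K)$ with $K>2$. Then $K_1=K$. For $X^*=(1,0,1,0)$, the point $\frac{K-1}{K+1}(-1,0,1,0)$ is critical with $\mu=2K/(K-1)<a_2$. It is therefore a strict local minimum. ∎

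**Example 3.7 (Lyapunov operator).** Let $\mathcal A[X]=LX+XL$, where $L$ is symmetric with extreme eigenvalues $0<a\le b$. Put $r=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. The two extreme eigenvectors give $\chi\ge(a+b)^2/(4ab)$, so $\chi\le K_1^2$ implies $\theta_1\ge r^2$. With $s=\sqrt{ab}$, the identity

$$\frac{2s(x+y)}{(x+s)(y+s)}=1-\frac{(x-s)(y-s)}{(x+s)(y+s)}$$

compares $\mathcal A$ with $X\mapsto(L+sI)X(L+sI)$ and shows $\delta_{2k}^*\le r^2$. For every $k\le n/2$ we therefore have exactly

$$\eta_k=\delta_{2k}^*=r^2,\qquad\rho_k=r^4 .$$

**Example 3.8 (noiseless local minima do not detect the RIP).** Let $m=n\ge4$ and $\mathcal A[X]=X+t\operatorname{tr}(X)I$ with $t>0$. Then $\chi\ge(1+t)^2$, so $\kappa_1^*\ge1+t$. Nevertheless, for $X^*=gh^T$ every local minimum $X=\sigma uv^T$ on $\mathcal M_1$ is global.

To see this, put $\mu=t\operatorname{tr}(X^*-X)$ and $Y=X^*+\mu I$. Up to a constant,

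$$f_{\mathcal A,B}(Z)=\tfrac12\|Z-Y\|_F^2+\tfrac t2\big(\operatorname{tr}(Z-X)\big)^2 .$$

Hence $(\sigma,u,v)$ is a singular triplet of $Y$, and $X$ is global if $\sigma=\sigma_1(Y)$. Otherwise $0<\sigma\le\sigma_2(Y)\le|\mu|$. The Hessian of the first term is negative definite on the span of the directions $pv^T+uq^T$, where $(p,q)$ runs through the singular pairs with singular value above $\sigma$; see [19, (2.12)]. A nonzero traceless element of this span contradicts local minimality.

If $\sigma<|\mu|$, the span has dimension at least $n-2\ge2$ and contains such an element. If $\sigma=|\mu|$, then $v$ lies in the kernel of the nonzero matrix $Y^TY-\mu^2I$, whose range is $\operatorname{span}(g,h)$. Thus $u=\pm v$ is orthogonal to the leading pair $p,q\in\operatorname{span}(g,h)$, and the corresponding direction is traceless.

## 4 Operators with the exact Eckart–Young landscape

In this section $k$ is any single rank with $1\le k<m$.

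### 4.1 Noiseless case

**Theorem 4.1.** *Let $\mathcal A$ be $2k$-positive. Every $X^*\in\mathcal M_k$ is the only critical point of $f_{\mathcal A,\mathcal A[X^*]}$ on $\mathcal M_k$ if and only if $\mathcal A$ is Kronecker.*

*Proof.* For Kronecker operators, change bases and apply [19, Proposition 2.1].

Suppose $\mathcal A$ is not Kronecker. By Lemma 2.4, some $\mathcal B=\mathcal A_{U,V}$ with $\dim U=\dim V=k-1$ is not Kronecker. It is $2$-positive, and $\theta_1(\mathcal B)>0$ by Lemma 2.3. Hence there are $u,p,v,q$ with

$$\langle pv^T,uv^T\rangle_{\mathcal B}=0,\qquad\langle pv^T,uq^T\rangle_{\mathcal B}\ne0 .$$

Put $Y=pv^T$. Since also $p^T\mathcal B[Y]v>0$, the rows $p^T\mathcal B[Y]$ and $u^T\mathcal B[Y]$ are linearly independent.

For $s\in[0,\pi]$ let $p_s=p\cos s+u\sin s$, and let $Y_s$ be the $\mathcal B$-orthogonal projection of $Y$ onto $\mathcal C_{p_s}$. Then $Y_s\ne0$ and $Y_0=Y_\pi=Y$. Choose $c$ with

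$$\max_s\|Y_s-Y\|_{\mathcal B}^2<c<\|Y\|_{\mathcal B}^2 .$$

Set $X^*=\Phi_\varepsilon(\widehat Y)$ and

$$\mathcal S=\{X\in\mathcal M_{\le k}:\ \|X-X^*\|_{\mathcal A}^2\le c\,\varepsilon^2\}.$$

By $2k$-positivity, $\mathcal S$ is compact and lies within $O(\varepsilon)$ of $X_0$. Its points thus have the form $\Phi_\varepsilon(Z)$ with $Z$ bounded. For small $\varepsilon$, equation (2.7) excludes $Z_{22}=0$, so $\mathcal S\subseteq\mathcal M_k$. It also shows that $\mathcal S$ contains the loop $s\mapsto\Phi_\varepsilon(\widehat{Y_s})$.

If $X^*$ were the only critical point, the gradient flow would deform this loop into an arbitrarily small neighborhood of $X^*$. The loop would be contractible in $\mathcal M_k$. However, the column space of $\Phi_\varepsilon(\widehat{Y_s})$ has a basis consisting of its first $k-1$ columns and the vector $(0,p_s)$. This basis returns with the opposite orientation, so the loop is not contractible. ∎

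### 4.2 General case

We now allow arbitrary $B$. In rank one the converse is again quantitative.

**Lemma 4.2.** *Let $\mathcal A$ be $2$-positive and $\gamma\ge1$. Suppose that, for every $B$, every strict local minimum $X$ on $\mathcal M_1$ satisfies $f_{\mathcal A,B}(X)\le\gamma^{-1}\min_{\mathcal M_{\le1}}f_{\mathcal A,B}$. Then $\chi\le\gamma$ and $\kappa_1^*\le\gamma^2$.*

*Proof.* Take a $2\times2$ block in normal form, and suppose $a_1<\mu<a_2$. Define the linear term on the block as $(\mu-a_1)x_1+(b_1+\mu)y_1$. Then $X=(-1,0,1,0)$ is critical with multiplier $\mu$, and its Hessian within the block is positive definite. Its value is $-(a_1+b_1)/2$. The minimum on the line through $(1,0,1,0)$ is this value multiplied by

$$\Big(1+\frac{2(\mu-a_1)}{a_1+b_1}\Big)^2 .$$

We extend the linear term so that $X=uv^T$ remains a strict local minimum. Let $U'=\{p:pv^T\perp_{\mathcal A}X\}$ and $V'=\{q:uq^T\perp_{\mathcal A}X\}$. Criticality means $B=\mathcal A[X]+R$ with $u^TR=0$ and $Rv=0$, so $R$ is an arbitrary bilinear form on $U'\times V'$. In the chart $(1+s)(u+p)(v+q)^T$ the Hessian is

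$$s^2\|X\|_{\mathcal A}^2+\|pv^T\|_{\mathcal A}^2+\|uq^T\|_{\mathcal A}^2+2\big(\langle pv^T,uq^T\rangle_{\mathcal A}-p^TRq\big).$$

It is positive definite exactly when the bilinear form in parentheses has norm less than one for the Euclidean norms $\|pv^T\|_{\mathcal A}$ and $\|uq^T\|_{\mathcal A}$. The block prescribes this form on a pair of lines, where its norm is less than one. Composing with the orthogonal projections onto these lines extends it with the same norm.

The hypothesis now applies. Let $\mu\to a_2$, and repeat the argument with $x$ and $y$ exchanged. This gives

$$\sqrt\gamma\ge1+\frac{2\max(a_2-a_1,\ b_2-b_1)}{a_1+b_1}\ge\frac{a_2+b_2}{a_1+b_1}.$$

The assertion follows from (2.4) and Lemma 2.2. ∎

The passage to higher rank rests on the following algebraic fact, proved in Appendix A.

**Proposition 4.3.** *Let $4\le m\le n$ and let $\mathcal A$ be $4$-positive. If $\mathcal A_{u,v}$ is multiplicative for all nonzero $u$ and $v$, then $\mathcal A$ is Kronecker.*

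**Theorem 4.4.** *Let $\mathcal A$ be $2k$-positive. All local minima of $f_{\mathcal A,B}$ on $\mathcal M_k$ are global, for every $B$, if and only if*

(i) *$k=1$ and $\mathcal A$ is multiplicative, or*

(ii) *$2\le k\le m-2$ and $\mathcal A$ is Kronecker, or*

(iii) *$k=m-1$ and $\mathcal A^{-1}$ is multiplicative.*

In case (iii) we have $2k\ge m$, so $\mathcal A$ is positive definite.

*Proof. Sufficiency.* In cases (i) and (ii), after a change of bases, $f_{\mathcal A,B}$ agrees on $\mathcal M_k$ with half a squared Frobenius distance plus a constant. Its local minima are global [8].

In case (iii) let $X^*=\mathcal A^{-1}[B]$ and $\|uv^T\|^2_{\mathcal A^{-1}}=(u^TPu)(v^TQv)$. The $\mathcal A$-orthogonal projection $X(u)$ of $X^*$ onto $\{X:u^TX=0\}$ satisfies

$$\|X(u)-X^*\|_{\mathcal A}^2=\max_{v\ne0}\frac{(u^TX^*v)^2}{\|uv^T\|^2_{\mathcal A^{-1}}}=\frac{u^TX^*Q^{-1}X^{*T}u}{u^TPu}.$$

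A local minimum on $\mathcal M_{m-1}$ with left null vector $u$ equals $X(u)$. By continuity of $X(\cdot)$, the vector $u$ is a local minimum of this Rayleigh quotient, and hence a global one.

*Necessity.* We first show that $\mathcal B=\mathcal A_{U,V}$ is multiplicative whenever $\dim U=\dim V=k-1$. Otherwise Lemma 4.2 with $\gamma=1$ provides a matrix $B'$, a strict local minimum $Y\in\mathcal M_1$ of $f_{\mathcal B,B'}$, and a point $Y'\in\mathcal M_1$ with a smaller value. Put $B=\mathcal A[X_0]+\varepsilon\operatorname{diag}(0,B')$. By (2.7), as $\varepsilon\to0$,

$$\varepsilon^{-2}\big(f_{\mathcal A,B}(\Phi_\varepsilon(Z))-f_{\mathcal A,B}(X_0)\big)\longrightarrow f_{\mathcal B,B'}(Z_{22})+\tfrac12\|Z-\widehat{Z_{22}}\|_{\mathcal A}^2$$

uniformly on bounded sets. On the manifold $\operatorname{rank}Z_{22}=1$ the limit has a strict local minimum at $\widehat Y$. For small $\varepsilon$ the left side therefore has a local minimum near $\widehat Y$, whose value exceeds the value at $\widehat{Y'}$. This is a nonglobal local minimum on $\mathcal M_k$, a contradiction.

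For $k=1$ we have proved (i). For $k=m-1$ the operators $\mathcal B$ act on matrices with two rows. By Lemma 2.4(ii) and (2.6), $\mathcal A^{-1}$ is multiplicative on all $2\times2$ blocks, which proves (iii). In the remaining case Proposition 4.3 applies to every $\mathcal A_{U,V}$ with $\dim U=\dim V=k-2$, and Lemma 2.4(i) gives (ii). ∎

*Remark 4.5.* The operator (2.3) and its inverse show that both exceptional families are larger than the Kronecker class. For $\mathcal A=\mathsf F^T\mathsf F$, case (i) says that $\|\mathsf F[uv^T]\|=\|u\|\|v\|$ after a change of bases. In other words, $\mathsf F$ is a composition formula for sums of squares in the sense of Hurwitz [16].

## 5 Conclusion

Up to a change of bases, the restricted isometry property is equivalent to a uniform quantitative Eckart–Young theorem and to a uniform local rate for ALS. The exact Eckart–Young landscape is rigid, with two exceptional families at the extreme ranks. For operators that are far from every Kronecker product, guarantees of these kinds cannot hold uniformly, and a theory for them has to restrict the solutions or the right-hand sides.

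We do not know the best exponent in Theorem 3.4, nor the sharp constant in Corollary 3.6 for $k\ge2$. It also remains open to describe all operators without spurious local minima for noiseless data. By Example 3.8, no bound on $\kappa^*$ characterizes this class.

## A Proof of Proposition 4.3

Fix $u\ne0$ and let $\mathcal B=\mathcal A_{u,\{0\}}$. This operator acts on $\mathbb R^{\ell\times n}$ with $\ell=m-1<n$, and it is $3$-positive. By hypothesis there are positive definite forms $P_v$ on $\mathbb R^\ell$ and $Q_v$ on $\mathbb R^n/\mathbb Rv$ such that

$$S_v(q):=\mathcal B(q,q)-\mathcal B(q,v)\mathcal B(v,v)^{-1}\mathcal B(v,q)=Q_v(q)P_v .$$

*Step 1: up to a factor, $P_v$ does not depend on $v$.* Complete $p\ne0$ to a basis $p,p_2,\dots,p_\ell$. Let $\Delta_p(v)$ be the $\mathcal B$-Gram determinant of

$$pe_1^T,\dots,pe_n^T,\ p_2v^T,\dots,p_\ell v^T.$$

This is a polynomial of degree $2(\ell-1)$ in $v$, positive for $v\ne0$. Pass to the basis consisting of all $e_iv^T$ and of $pq_2^T,\dots,pq_n^T$, where the $q_j$ complete $v$ to a basis. The determinant of this change is the product of a function of $p$ and a function of $v$. Taking the Schur complement of $\mathcal R_v$ then gives

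$$\Delta_p(v)=c(p)\,c'(v)\,(p^TP_vp)^{n-1}.$$

Let $v=v_0+tv_1$ with independent $v_0,v_1$, and let $\tilde p\neq0$. The function

$$r(t)=\frac{p^TS_v(v_1)p}{\tilde p^TS_v(v_1)\tilde p}=\frac{p^TP_vp}{\tilde p^TP_v\tilde p}$$

is rational in $t$, and $r^{n-1}$ is a constant multiple of $\Delta_p/\Delta_{\tilde p}$. If $r$ were not constant, it would have a zero or a pole in $\mathbb C$, necessarily nonreal. Together with its conjugate this would give at least $2(n-1)$ zeros of $\Delta_p$ or $\Delta_{\tilde p}$, more than their degree. So $r$ is constant, and we may take $P_v=P$ for all $v$.

*Step 2: $\mathcal B$ is multiplicative, and each of its skew parts is zero or invertible.* Restrict $\mathcal B$ to $\mathbb R^\ell\otimes\Pi$, where $\Pi$ is a plane. For every orthonormal basis $v,q$ of $\Pi$, the inverse of this restriction has the diagonal block $S_v(q)^{-1}$ in direction $q$. These blocks are all multiples of $P^{-1}$, so the inverse is multiplicative. By Lemma 2.4(ii) the restriction is multiplicative as well. As $\Pi$ is arbitrary, so is $\mathcal B$.

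Change bases so that $\mathcal B(v,q)=(v^Tq)I+N(v,q)$. For orthonormal $v,q$, the matrix

$$S_v(q)=I-N(v,q)^TN(v,q)\tag{A.1}$$

is a positive multiple of the transformed $P$. Given $p\neq0$ and $v$, the map $q\mapsto N(v,q)p$ sends $v^\perp$ into $p^\perp$. It has a kernel because $n>\ell$. By (A.1), $p$ is then an eigenvector of $P$. Hence $P$ is a multiple of $I$, and every $N(v,q)$ is a multiple of an orthogonal matrix.

*Step 3: variation of $u$.* In the original coordinates, let $N_u(v,q)$ be the skew part of $\mathcal A_{u,\{0\}}(v,q)$. It is a skew form on $u^\perp$ and depends rationally on $u$. Let $d(u,v)$ be the rank of the linear map $q\mapsto N_u(v,q)$. There are two cases.

*Case 1: $d(u,v)\le1$ for all $u,v$.* Fix $u$ and use the bases of Step 2. If $N(v,q')\ne0$, then both $N(v,q)$ and $N(v',q')$ are multiples of it. Unless $N=0$, such pairs $(v,q')$ are dense, so all values of $N$ are proportional. Therefore either $\mathcal B=\mathsf{Id}$ or

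$$\mathcal B[X]=X+JX\Omega,$$

with $J,\Omega$ skew and $J^2=-I$. Positivity of (A.1) gives $\|\Omega\|_2<1$. Thus $\mathcal B$ is positive definite, and

$$\mathcal B^{-1}[X]=(X-JX\Omega)(I+\Omega^2)^{-1}.$$

This inverse is multiplicative, and its skew parts are multiples of $J$. By (2.6), $\mathcal A^{-1}$ is multiplicative, and each of its skew parts $M$ restricts on every hyperplane of $\mathbb R^m$ to a zero or nondegenerate form.

Suppose $Mx\ne0$. The restriction of $M$ to $(Mx)^\perp$ has $x$ in its kernel and hence vanishes. Thus $\operatorname{rank}M=2$. On a hyperplane containing the range of $M$ the restriction then has rank two, which is neither $0$ nor $m-1\ge3$. So $M=0$, and $\mathcal A$ is Kronecker.

*Case 2: $d(u,v)\ge2$ for some $u,v$.* The same then holds on an open dense set of pairs, and $m-1$ is even. For unit $u$ let $\pi_u(v,q)$ be the Pfaffian of $N_u(v,q)$, with $u^\perp$ oriented by $u$. It is continuous, satisfies $\pi_{-u}=-\pi_u$, and vanishes only where $N_u(v,q)=0$.

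We claim that $\pi_u$ does not change sign. By continuity it suffices to consider those $u$ for which $d(u,v)\ge2$ for generic $v$. Suppose $\pi_u(v,q)>0>\pi_u(v',q')$. After a perturbation, $d(u,v)\ge2$, $d(u,q')\ge2$ and $\pi_u(v,q')\ne0$. The zero sets of $\pi_u(v,\cdot)$ and $\pi_u(\cdot,q')$ are subspaces of codimension at least two, so their complements are connected. Then $\pi_u(v,q')$ is both positive and negative, which proves the claim.

The closed sets $\{u:\pi_u\ge0\}$ and $\{u:\pi_u\le0\}$ therefore cover the sphere and are exchanged by $u\mapsto-u$. By connectedness, every great circle contains a point $u$ that lies in both. At such a point $N_u=0$, so $\mathcal A_{u,\{0\}}$ is Kronecker. Since $m\ge4$, every plane in $\mathbb R^m$ is orthogonal to some great circle. By (2.6), $\mathcal A^{-1}$ is Kronecker on every $2\times2$ block, and hence $\mathcal A$ is Kronecker. ∎
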